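# Limits of Gaussian Latent Spaces and Dimension-Free Tests for Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with a Gaussian latent vector, followed by a classifier, partitions $\mathbb R^d$ into classes. We determine what can be learned about this partition by tests that see only the labels of a fixed number of Gaussian latent vectors with a fixed nonsingular correlation matrix.

For a fixed number of classes, we classify the limits of such partitions. Each limit lives on a Gaussian space whose coordinates carry integer degrees, and the label statistics determine it up to degree-preserving changes of coordinates. It follows that, for these tests, every property that can be verified with the help of an auxiliary labeling can be tested without one, and the distance to it can be estimated.

As an application, we estimate the class radius of Manoj (2018), maximized over relabelings of a $\delta\le1/4$ fraction of the latent space, when no class has probability above $1/5$. The error is $\varepsilon$ in both the value and $\delta$. The number of queries depends on $\varepsilon$, but not on the dimension or the number of classes. Our proofs use compactness and give no explicit query bounds.

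## 1 Introduction

A generator $g$ turns a Gaussian vector $z\in\mathbb R^d$ into an image, and a classifier $c$ assigns the image a label. Together they divide the latent space into classes. Manoj (2018) studied the *class radius*, the mean distance from $z$ to the nearest point of another class, and proved that a large radius rules out high diversity. That paper left open how to compute the radius. More broadly, it asked for test statistics that can be computed from $g$ and $c$.

The obstacle is the dimension. A few random directions in $\mathbb R^d$ are all nearly orthogonal to the direction of the nearest class. What, then, can be learned from a number of queries that does not grow with $d$? In Gaussian space this question has been studied one property at a time, for halfspaces, surface area and functions of a few linear forms. We answer it in general for tests that observe the labels of correlated Gaussian queries.

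Our answer is a Gaussian counterpart of the theory of dense graph limits. With the number of classes fixed, every sequence of latent partitions has a subsequence that converges to a possibly randomized labeling of a *graded* Gaussian space. Our central result is that **the label statistics determine this limit, including its metric geometry, up to degree-preserving changes of coordinates**.

Consequently, if two models look alike to our tests, any auxiliary labeling or bounded Lipschitz function on one latent space has a counterpart on the other. No rotation need carry one model to the other. This lets us estimate the values of nonconvex optimization problems over the whole latent space without solving them there. A trimmed class radius is one example.

Section 2 fixes the terminology, Section 3 states the results, and Section 4 discusses open problems and earlier work. The appendices contain background and proofs.

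## 2 Notation and Terms

We write $\gamma$ for standard Gaussian measure, $\Phi$ for the normal distribution function, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $\Delta_K$ for the set of probability vectors on $[K]$. All functions are Borel.

**Definition 2.1 (Labeling).** A *labeling* is a map $f:\mathbb R^d\to[K]$, such as $f=c\circ g$. We identify it with the $\Delta_K$-valued map with coordinates $f_i=\mathbf 1\{f=i\}$. A *soft labeling* is any map into $\Delta_K$.

**Definition 2.2 (Class Radius).** For $f:\mathbb R^d\to\mathbb N$, put
$$r_f(z)=\inf\{|z-z'|:f(z')\ne f(z)\},\qquad R(f)=\mathbb E\,r_f(z).$$
The *trimmed class radius* is
$$R_\delta(f)=\sup\{R(h):\ h:\mathbb R^d\to\mathbb N,\ \gamma(h\neq f)\le\delta\}.$$

Some trimming is unavoidable. Giving a new label to a countable dense set makes $R(f)$ zero, and Gaussian queries never notice.

**Definition 2.3 (Test).** Let $G$ be a $q\times q$ correlation matrix, that is, a positive semidefinite matrix with unit diagonal. Draw centered jointly Gaussian vectors $z^1,\dots,z^q\in\mathbb R^d$ with $\mathbb E\,z^a(z^b)^T=G_{ab}I_d$. Let $\mu_G(f)$ be the law of $(f(z^1),\dots,f(z^q))$.

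A *test* with $q$ queries consists of a nonsingular $G$, the same for every $d$, and a rule that turns these $q$ labels into an output. The rule may be randomized and may depend on $d$.

The birthday paradox test uses $G=I$, and tests based on noise sensitivity use independent copies of a correlated pair.

**Definition 2.4 (Latent Limit).** A *graded space* is $\mathbb R^J$ with standard Gaussian measure, where $J$ is finite or countable and each $j\in J$ has a *degree* $w_j\in\{1,2,\dots\}$. A *latent limit* is a map $W:\mathbb R^J\to\Delta_K$. Its statistics are
$$\mu_G(W)=\mathbb E\big[W(x^1)\otimes\cdots\otimes W(x^q)\big],$$
where the $x^a$ are centered and jointly Gaussian with
$$\mathbb E\,x^a_jx^b_l=\mathbf 1\{j=l\}\,(G_{ab})^{w_j}.$$
Labelings $f_n$ of $\mathbb R^{d_n}$ *converge* to $W$ if $\mu_G(f_n)\to\mu_G(W)$ for every nonsingular $G$.

We measure lengths in a graded space by $|x|_w^2=\sum_jx_j^2/w_j$. Let $\mathrm{Lip}_B(\mathbb R^J)$ be the $L^2$ closure of the functions of finitely many coordinates that take values in $[-B,B]$ and are $1$-Lipschitz for $|\cdot|_w$. The usual $\mathbb R^d$ is the graded space in which all degrees equal $1$.

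**Definition 2.5 (Equivalence).** A *graded projection* $\pi:\mathbb R^J\to\mathbb R^{J'}$ is given by a matrix with orthonormal rows whose nonzero entries join coordinates of equal degree. It is defined almost everywhere and preserves Gaussian measure. Two latent limits $W,W'$ are *equivalent* if
$$W=U\circ\pi\quad\text{and}\quad W'=U\circ\pi'$$
almost everywhere, for some latent limit $U$ and graded projections $\pi,\pi'$.

**Example 2.1.** Label $z$ by the sign of $x=(|z|^2-d)/\sqrt{2d}$. By the central limit theorem, these labelings converge to the sign of a single coordinate of degree $2$. The distance from $z$ to the separating sphere is asymptotically $|x|/\sqrt2=|x|_w$.

The sign of $\sum_i(-1)^iz_i^2$ has the same limit, although a cone is not a rotated ball. Sums of higher Hermite polynomials give coordinates of every degree.

## 3 Theory: Label Statistics Determine the Geometry

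We first classify the limits and describe what they remember. We then turn to tests.

**Assumptions** The latent distribution is standard Gaussian. Except in Theorem 3.5, the number of classes $K$ is fixed. We assume no regularity of the generator or the classifier.

**Theorem 3.1 (Classification).**

(a) *Every sequence of labelings has a subsequence that converges to a latent limit.*

(b) *Every latent limit is the limit of a sequence of labelings.*

(c) *Two latent limits have the same statistics $\mu_G$ for all nonsingular $G$ if and only if they are equivalent.*

Parts (a) and (b) rest on known decompositions of Gaussian polynomials. Part (c) is the main new step, and the remaining results build on it. All proofs are in Appendix B.

**Theorem 3.2 (Transfer).** *Suppose that labelings $f_n$ of $\mathbb R^{d_n}$ and $f'_n$ of $\mathbb R^{d'_n}$ have a common limit. Assume that either $d'_n=d_n$ for all $n$ or $d'_n\to\infty$. Fix $K',m,B,D$.*

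(a) *For any $h_n:\mathbb R^{d_n}\to[K']$, there are $h'_n:\mathbb R^{d'_n}\to[K']$ such that the labelings $(f_n,h_n)$ and $(f'_n,h'_n)$ have a common limit along a subsequence.*

(b) *For any $u_n\in\mathrm{Lip}_B(\mathbb R^{d_n})^m$, there are $u'_n\in\mathrm{Lip}_B(\mathbb R^{d'_n})^m$ such that the laws of $(f_n,u_n)$ and $(f'_n,u'_n)$ under $\gamma$ have a common weak limit along a subsequence.*

(c) *Part (b) also holds with Lipschitz functions replaced, on both sides, by polynomials of degree at most $D$ with bounded $L^2$ norms.*

In high dimension, we can say exactly which laws occur in part (b). This identifies $|\cdot|_w$ as the limiting metric.

**Theorem 3.3 (Geometry).** *Suppose that $f_n$ converges to $W:\mathbb R^J\to\Delta_K$ and $d_n\to\infty$. Form $J^+$ by adding to $J$ a countably infinite set of new coordinates of each degree. The following sets of laws coincide:*

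- *the subsequential weak limits of the laws of $(f_n,u_n)$, with $u_n\in\mathrm{Lip}_B(\mathbb R^{d_n})^m$;*
- *the laws of $(Y,v(x))$, with $v\in\mathrm{Lip}_B(\mathbb R^{J^+})^m$, $x$ standard Gaussian, and $Y$ drawn from $W(x)$.*

### 3.1 Tests to Evaluate a Generative Model

A *parameter* is a bounded real function $\Lambda$ on labelings of all dimensions. It is *estimable* if, for each $\varepsilon>0$, one test outputs $\Lambda(f)$ to within $\varepsilon$ with probability at least $2/3$, for every $d$ and $f$.

**Theorem 3.4 (Estimable Parameters).**

(a) *A parameter $\Lambda$ is estimable if and only if $\Lambda(f_n)-\Lambda(f'_n)\to0$ whenever $f_n,f'_n$ are defined on the same $\mathbb R^{d_n}$ and converge to equivalent latent limits.*

(b) *If $\Lambda$ is an estimable parameter of labelings into $[K]\times[K']$, then $f\mapsto\sup_h\Lambda(f,h)$ is estimable.*

For the class radius, we also remove the dependence on the number of classes.

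**Theorem 3.5 (Class Radius).** *For every $\varepsilon\in(0,1/4]$ there is a test with $q(\varepsilon)$ queries and the following guarantee. Let $d$ be arbitrary, and let $f:\mathbb R^d\to\mathbb N$ have class probabilities $p_i\le1/5$. With probability at least $2/3$, the test outputs numbers $\widehat R_\delta$ such that*
$$R_{\delta-\varepsilon}(f)-\varepsilon\ \le\ \widehat R_\delta\ \le\ R_{\delta+\varepsilon}(f)+\varepsilon\qquad\text{for all }\delta\in[\varepsilon,1/4].$$

Trimming preserves the link with diversity. Integrating inequality (5) below gives
$$R(f)\le R_\delta(f)\le\frac1{|\Phi^{-1}(\max_ip_i+\delta)|}\qquad\text{if }\max_ip_i+\delta<\tfrac12.$$
For small $\delta$ and $\varepsilon$, a large estimate therefore indicates a heavy class.

### 3.2 Connection to Property Testing

A *property* $\mathcal Q$ is a set of labelings. Let $\operatorname{dist}(f,\mathcal Q)$ be the infimum of $\gamma(f\ne\tilde f)$ over $\tilde f\in\mathcal Q$ of the same dimension, or $1$ if there is no such $\tilde f$.

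Call $\mathcal Q$ *certifiable* if, for each $\varepsilon>0$, there are a number $K'$ and a test for labelings into $[K]\times[K']$ such that:

- if $f\in\mathcal Q$, then for some $h$ the test accepts $(f,h)$ with probability at least $2/3$;
- if $\operatorname{dist}(f,\mathcal Q)>\varepsilon$, then for every $h$ it accepts $(f,h)$ with probability at most $1/3$.

Call $\mathcal Q$ *testable* if this is possible with $K'=1$, that is, without a certificate.

**Theorem 3.6 (Certificates and Tolerance).** *For every property $\mathcal Q$, the following are equivalent:*

1. *$\mathcal Q$ is certifiable.*
2. *$\mathcal Q$ is testable.*
3. *$\operatorname{dist}(\cdot,\mathcal Q)$ is estimable.*

The polynomial case of Theorem 3.2 gives a concrete example.

**Corollary 3.7.** *For $K=2$ and every fixed $D$, the distance to the set of polynomial threshold functions of degree at most $D$ is estimable.*

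## 4 Conclusion

We classified the limits of labeled Gaussian latent spaces and showed that correlated label queries identify them. This characterizes the parameters that such queries can estimate independently of the dimension. It also gives a dimension-free estimator for the trimmed class radius.

**Future Work** We have no explicit bound on $q(\varepsilon)$ and make no claim about running time. Theorem 3.5 has additive error, while a very diverse model has a small radius, so relative error would be more informative. Our classification does not cover algorithms that inspect the query vectors, use singular $G$, or let $G$ vary with $d$.

**Related Work** The class radius is due to Manoj (2018), whose isoperimetric analysis follows Fawzi et al. (2018). The birthday paradox test is due to Arora et al. (2018). Dimension-free testers in Gaussian space are known for halfspaces (Matulef et al., 2010), for surface area (Kothari et al., 2014; Neeman, 2014), and, with tolerance, for smooth functions of a few linear forms (De et al., 2021). These have explicit query bounds, but each treats a particular family of properties.

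Our program comes from dense graph limits (Lovász and Szegedy, 2006; Borgs et al., 2008), as does the idea of proving uniqueness by coupling large samples. Theorem 3.6 is the Gaussian analogue of the theorems of Fischer and Newman (2007) and Lovász and Vesztergombi (2013), and its deduction from Theorem 3.2 follows the pattern of the latter. Yoshida (2014) developed function limits over finite fields. Describing a geometry through the laws of its Lipschitz functions is an idea of Gromov (1999).

The closest technical work decomposes Gaussian polynomials into nearly Gaussian pieces (De and Servedio, 2014; Herry et al., 2024; Assaad, 2026; Jones, 2026). In particular, the graded Hilbert space description in Lemma B.2 appears in Jones (2026), and Assaad (2026) studies the realization of limits. We claim no novelty for that decomposition. To our knowledge, its identification from label statistics and the resulting transfer and testing theorems are new.

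In degree $1$, the sampling map in Lemma B.6 is that of Ghazi et al. (2018), who use it to carry given functions to low dimension. Related Gaussian fields appear in Kallenberg (1995). Lemma B.7 uses the Lipschitz estimate behind randomized smoothing (Bakry and Ledoux, 1996; Salman et al., 2019).

## A Gaussian Analysis: A Short Tour

### A.1 Hermite Expansions and Isoperimetry

On a graded space, define the noise operator
$$T_\rho u(x)=\mathbb E\,u\Big(\big(\rho^{w_j}x_j+\sqrt{1-\rho^{2w_j}}\,\xi_j\big)_j\Big),\qquad 0<\rho<1,$$
where $\xi$ is standard Gaussian. It multiplies the product Hermite polynomial with multi-index $\alpha$ by $\rho^{w\cdot\alpha}$.

On $\mathbb R^d$, the eigenspace for $\rho^w$ is the *$w$-th chaos*. Its elements are written $I_w(a)$, where $a$ is a symmetric $w$-tensor and $\|I_w(a)\|^2=w!\,|a|^2$. The product $I_r(b)I_s(c)$ equals $I_{r+s}(b\odot c)$ plus a polynomial of lower degree, where $\odot$ is the symmetrized tensor product. Hypercontractivity states that $\|u\|_{L^s}\le(s-1)^{D/2}\|u\|$ for polynomials of degree at most $D$ and $s\ge2$.

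**Fact A.1** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). *Suppose that $I_w(a_n)$ has convergent variance. It converges in law to a centered Gaussian if and only if $\|A_{n,r}^TA_{n,r}\|_{HS}\to0$ for all $1\le r<w$. Here $A_{n,r}$ is $a_n$ written as a $d_n^r\times d_n^{w-r}$ matrix. If finitely many such sequences, of possibly different orders, each have a Gaussian limit and their covariances converge, then they converge jointly to a Gaussian vector.*

**Fact A.2.** *The Gaussian isoperimetric inequality states that the $t$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$. Also, for any $\chi:\mathbb R^d\to[0,1]$, the map $a\mapsto\Phi^{-1}(\mathbb E\chi(a+\xi))$ is $1$-Lipschitz or identically $\pm\infty$* (Salman et al., 2019, Lemma 2).

### A.2 Ultraproducts

Fix dimensions $d_n$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal E$ be the Hilbert space of bounded sequences $u=(u_n)$ with $u_n\in L^2(\mathbb R^{d_n},\gamma)$. Its inner product is $\lim_{\mathcal U}\langle u_n,v_n\rangle$, and sequences at distance zero are identified. Lipschitz maps $\mathbb R^m\to\mathbb R$ and the operators $T_\rho$ act termwise and continuously.

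Let $\mathcal H_w$ be the closed subspace of sequences in the $w$-th chaos. Put $\mathcal H=\bigoplus_{w\ge0}\mathcal H_w$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. The operator $T_\rho$ has norm at most $\rho^D$ on chaoses of order at least $D$. Hence $T_\rho=T_\rho\Pi$ on $\mathcal E$. It is injective on $\mathcal H$.

Any countable collection of $\mathcal U$-limits of real numbers, or of tight laws, is attained along one ordinary subsequence. In particular, Fact A.1 holds for $\mathcal U$-limits.

## B Proofs

Call $u\in\mathcal H_w$, with $w\ge1$, *primitive* if its limiting law is a centered Gaussian, possibly zero. Let $\mathcal P_w$ be the set of these elements. A *frame* is an orthonormal family $e=(e_j)_{j\in J}$ with $e_j\in\mathcal P_{w_j}$, indexed by the coordinates of a graded space.

### B.1 Lemmas

**Lemma B.1.** *For latent limits $W,W'$ on the same space and any $q\times q$ correlation matrix $G$,*
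$$|\mu_G(W)-\mu_G(W')|_1\le q\,\mathbb E|W-W'|_1,\tag{1}$$
$$\mu_{\rho^2G+(1-\rho^2)I}(W)=\mu_G(T_\rho W).\tag{2}$$
*Moreover, $\mu_G(W)$ is continuous in $G$. It is therefore determined by its values at nonsingular rational $G$.*

*Proof.* For (1), exchange the tensor factors one at a time. For (2), apply independent noise to each query and compare covariances. Continuity is clear when $W$ is a continuous function of finitely many coordinates. The general case follows by approximation, which is uniform in $G$ by (1). □

**Lemma B.2** (see Jones, 2026). *Each $\mathcal P_w$ is a closed subspace. If an orthonormal basis is chosen in each $\mathcal P_w$, then polynomials in the basis elements are dense in $\mathcal H$. If $\lim_{\mathcal U}d_n=d<\infty$, then $\dim\mathcal P_1=d$ and $\mathcal P_w=0$ for $w\ge2$.*

A proof is included in Section B.3.

**Lemma B.3 (Embedding).** *Each frame $e$ defines a linear isometry $\iota_e:L^2(\mathbb R^J)\to\mathcal H$ that sends $x_j$ to $e_j$ and has the following properties.*

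(a) *It commutes with Lipschitz maps: $\iota_e\,\phi(v_1,\dots,v_m)=\phi(\iota_ev_1,\dots,\iota_ev_m)$.*

(b) *It commutes with $T_\rho$.*

(c) *For a graded projection $\pi$, the family $\pi e$ is a frame, and $\iota_{\pi e}U=\iota_e(U\circ\pi)$.*

(d) *Given countably many elements of $\mathcal H$, we can extend $e$ to a frame whose isometry has all of them in its range.*

(e) *If $F=(F_n)$ is a sequence of soft labelings and $\Pi F=\iota_eW$, then $W$ is a latent limit, and $\lim_{\mathcal U}\mu_G(F_n)=\mu_G(W)$ for every nonsingular $G$.*

*Proof.* Choose representatives $e_{j,n}$ in the $w_j$-th chaos. Let $z^1,\dots,z^q$ be queries with any correlation matrix $G$. Each $e_{j,n}(z^a)$ belongs to the $w_j$-th chaos of the Gaussian space spanned by the queries. Their covariances converge to those in Definition 2.4. By Fact A.1, along $\mathcal U$,
$$\big(e_{j,n}(z^a)\big)_{j,a}\longrightarrow(x^a_j)_{j,a}\quad\text{in finite-dimensional distributions.}\tag{3}$$

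For a continuous function $\psi$ of finitely many coordinates with polynomial growth, define $\iota_e\psi=(\psi(e_n))_n$, where $e_n=(e_{j,n})_j$. Equation (3) and hypercontractivity show that this preserves norms. It therefore extends to $L^2$. Its range lies in $\mathcal H$ because polynomials are dense.

(a) This holds by definition for the functions $\psi$ just considered, and extends by continuity. In particular, if $v$ takes values in a closed convex set, then $\iota_ev$ has representatives with values in that set, because projection onto the set is Lipschitz. Similarly, $\iota_e$ respects products of bounded functions.

(b) Equation (3) with $q=2$ gives $\langle\iota_ev,T_\rho\iota_ev'\rangle=\langle v,T_\rho v'\rangle$ on a dense set, and hence for all $v,v'$. Therefore
$$\|T_\rho\iota_ev-\iota_eT_\rho v\|^2=\langle v,T_{\rho^2}v\rangle-2\|T_\rho v\|^2+\|T_\rho v\|^2=0.$$

(c) The family $\pi e$ is a frame because each $\mathcal P_w$ is a closed subspace. By (a), the two isometries agree on Lipschitz functions of finitely many coordinates.

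(d) Complete $e$ to orthonormal bases of the spaces $\mathcal P_w$. By Lemma B.2, each given element is a limit of a sequence of polynomials in the basis elements. Only countably many basis elements occur in these polynomials.

(e) For bounded $\psi\ge0$, we have $\langle W_i,\psi\rangle=\langle F_i,\iota_e\psi\rangle\ge0$. Also $\sum_iW_i=1$, so $W$ is a latent limit.

Write $G=\rho^2G'+(1-\rho^2)I$ with $\rho<1$ and $G'$ a correlation matrix. We have $T_\rho F=T_\rho\Pi F=\iota_eT_\rho W$. Approximate $T_\rho W$ in $L^2$ by a continuous $\Delta_K$-valued function $\psi$ of finitely many coordinates. By (3), $\lim_{\mathcal U}\mu_{G'}(\psi(e_n))=\mu_{G'}(\psi)$. Inequality (1) then gives $\lim_{\mathcal U}\mu_{G'}(T_\rho F_n)=\mu_{G'}(T_\rho W)$. Now apply (2). □

**Lemma B.4 (New Coordinates).** *If $\lim_{\mathcal U}d_n=\infty$, any frame can be extended by countably many elements of any prescribed degrees.*

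*Proof.* By induction, it suffices to add one element of degree $w$. Put $m=\lfloor\sqrt{d_n}\rfloor$ and choose $m$ disjoint blocks of $m$ coordinates. Let $H_w$ be the normalized Hermite polynomial. The $m$ functions $m^{-1/2}\sum_{i\in\text{block}}H_w(z_i)$ are orthonormal.

Choose a unit vector in their span that is orthogonal to the $n$-th representatives of the first $m-1$ frame elements. It has the form $\sum_ic_iH_w(z_i)$ with $\max_i|c_i|\le m^{-1/2}$. By Lyapunov's central limit theorem, the resulting sequence is primitive. It is orthogonal in $\mathcal E$ to the whole frame. □

**Lemma B.5 (Rounding).** *Let $F_n$ be soft labelings with labels in $[K]\times[K']$ whose first marginals are labelings $f_n$. Then there are labelings $h_n$ with $\Pi(f,h)=\Pi F$.*

*Proof.* Fix $n$. Take increasing finite partitions that refine the classes of $f_n$ and generate the Borel sets. Since $\gamma$ has no atoms, each piece can be split among the labels in $[K']$ according to the average of $F_n$ on that piece. The resulting labelings converge weakly in $L^2$ to $F_n$.

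In a fixed dimension, $T_{1/2}$ is compact. We can therefore choose $h_n$ with $\|T_{1/2}((f_n,h_n)-F_n)\|\le1/n$. The claim follows because $T_{1/2}=T_{1/2}\Pi$ and $T_{1/2}$ is injective on $\mathcal H$. □

The next lemma is the heart of the argument. It builds one sequence of soft labelings that represents two given limits at once.

**Lemma B.6 (Common Realization).** *If $W$ and $W'$ have the same statistics, then for some sequence of dimensions there are frames $e,e'$ with $\iota_eW=\iota_{e'}W'$.*

*Proof.* Fix $k$. Let $\xi_j\in(\mathbb R^k)^{\otimes w_j}$ be independent tensors with independent standard normal entries. For $y\in\mathbb R^k\setminus\{0\}$, put
$$X_j(y)=\big\langle\xi_j,(y/|y|)^{\otimes w_j}\big\rangle.$$
For fixed $y^1,\dots,y^q$, the vectors $X(y^a)$ have the law in Definition 2.4. The matrix $G=G(y^1,\dots,y^q)$ is the Gram matrix of the normalized $y^a$. Define $X'$ from tensors $\xi'$ in the same way for $W'$.

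*Step 1: coupling.* Regard $W\circ X$ as a random element of the separable Hilbert space $L^2(\mathbb R^k;\mathbb R^K)$. Its inner products with fixed functions are bounded random variables. Their mixed moments are
$$\mathbb E_\xi\prod_{a=1}^q\langle W_{i_a}\circ X,\phi_a\rangle=\int\mu_{G(y^1,\dots,y^q)}(W)(i_1,\dots,i_q)\prod_{a=1}^q\phi_a(y^a)\,d\gamma(y^a).$$
These moments determine the law of $W\circ X$. By Lemma B.1, the statistics of $W$ and $W'$ agree even at singular matrices. Thus $W\circ X$ and $W'\circ X'$ have the same law. By the gluing lemma, we can couple $\xi$ and $\xi'$ so that $W\circ X=W'\circ X'$ in $L^2$ almost surely.

*Step 2: averages concentrate.* Let $\psi\in L^2(\mathbb R^J)$. If the angle between $y$ and $y'$ has cosine $\tau$, the Hermite expansion gives
$$\big|\operatorname{Cov}_\xi\big(\psi(X(y)),\psi(X(y'))\big)\big|=\Big|\sum_{\alpha\ne0}\hat\psi(\alpha)^2\tau^{w\cdot\alpha}\Big|\le|\tau|\,\|\psi\|^2.$$
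For independent Gaussian $y,y'$, we have $\mathbb E\tau^2=1/k$. Hence $\int\psi(X(y))\,d\gamma(y)$ has mean $\mathbb E\psi$ and variance at most $\|\psi\|^2/\sqrt k$.

*Step 3: $X_j$ approaches the $w_j$-th chaos.* Let $\tau_\rho$ be the cosine of the angle between two $\rho$-correlated Gaussian vectors in $\mathbb R^k$. As $k\to\infty$,
$$\mathbb E_\xi\langle X_j,T_\rho X_j\rangle=\mathbb E\,\tau_\rho^{w_j}\to\rho^{w_j}.$$
Also $\mathbb E_\xi\|X_j\|^2=1$. Expanding the square gives $\mathbb E_\xi\|T_{1/2}X_j-2^{-w_j}X_j\|^2\to0$. Every other eigenvalue of $T_{1/2}$ is at distance at least $2^{-w_j-1}$ from $2^{-w_j}$. So the distance from $X_j$ to the $w_j$-th chaos tends to zero in probability.

*Step 4: selection.* Choose Lipschitz functions $\psi_m$ of finitely many coordinates with $\psi_m\to W$ in $L^2$. Apply Step 2 to all monomials and to the functions $|W-\psi_m|^2$. Apply Step 3 to every $j$, and do the same for $W'$. This gives a countable list of errors, each tending to zero in probability.

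For each $n$, choose a dimension $k_n$ and an outcome of the coupling such that $W\circ X_n=W'\circ X'_n$ and the first $n$ errors are at most $1/n$. The joint moments of the coordinates $X_{j,n}$ converge to those of independent standard Gaussians. By Step 3, the elements $e_j=(X_{j,n})_n$ therefore form a frame. By Lemma B.3(a),
$$\big\|(W\circ X_n)_n-\iota_e\psi_m\big\|=\|W-\psi_m\|.$$
Letting $m\to\infty$ gives $(W\circ X_n)_n=\iota_eW$. In the same way, this element equals $\iota_{e'}W'$. □

**Lemma B.7 (Lipschitz Functions).** *For a frame $e$ and $v\in L^2(\mathbb R^J)$, we have $v\in\mathrm{Lip}_B(\mathbb R^J)$ if and only if $\iota_ev$ has representatives in $\mathrm{Lip}_B(\mathbb R^{d_n})$.*

*Proof.* We express the Lipschitz condition through operations that commute with $\iota_e$. Fix $\sigma\in(0,1)$ and put $\rho=\sqrt{1-\sigma^2}$. Let $\Theta$ be a finite grid in $[-B,B]$ that contains both endpoints and has mesh at most $\sigma$. Write $[t]_a^b$ for $t$ clipped to $[a,b]$, and define
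$$\chi_\theta(t)=\Big[\frac{t-\theta}\sigma\Big]_0^1,\qquad\Psi(s)=\sigma\,\Phi^{-1}\Big([s]_{1/2}^{\Phi(2B/\sigma)}\Big),$$
$$S_\sigma u=\min\Big\{B,\ \min_{\theta\in\Theta}\big(\theta+\Psi(T_\rho\chi_\theta(u))\big)\Big\}.$$
This operator is built from $T_\rho$ and Lipschitz maps. It is therefore continuous on $L^2$ and commutes with $\iota_e$. We claim that on every graded space,
$$S_\sigma u\in\mathrm{Lip}_B\ \text{ for all }u\in L^2,\qquad\|S_\sigma u-u\|\le3\sigma\ \text{ for all }u\in\mathrm{Lip}_B.\tag{4}$$
By continuity, we may assume that $J$ is finite.

For the first claim, apply Fact A.2 with $a_j=\rho^{w_j}x_j/\sqrt{1-\rho^{2w_j}}$. Since $\rho^{-2w}-1\ge w\sigma^2$, the function $\Psi(T_\rho\chi_\theta(u))$ is $1$-Lipschitz for $|\cdot|_w$. So is $S_\sigma u$, and its values lie in $[-B,B]$.

For the second claim, fix $x$. Let $Z$ be the random variable averaged in $T_\rho u(x)$, and let $M$ be a median of $Z$. Since $1-\rho^{2w}\le w\sigma^2$, the variable $Z$ is a $\sigma$-Lipschitz function of $\xi$. Consider the terms in the minimum over $\theta$.

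- Some $\theta\in\Theta$ lies in $[M,M+\sigma]$. For this $\theta$ we have $\mathbb E\chi_\theta(Z)\le1/2$, so its term is at most $M+\sigma$.
- If $\theta\ge M-\sigma$, the term is at least $M-\sigma$, because $\Psi\ge0$.
- If $\theta<M-\sigma$, isoperimetry gives $\mathbb E\chi_\theta(Z)\ge\mathbb P(Z\ge\theta+\sigma)\ge\Phi((M-\theta-\sigma)/\sigma)$. The term is again at least $M-\sigma$.

Thus $|S_\sigma u(x)-M|\le\sigma$. The Poincaré inequality gives $|M-T_\rho u(x)|\le\sqrt{\operatorname{Var}Z}\le\sigma$. Finally,
$$\|T_\rho u-u\|^2\le(1-\rho)\sum_\alpha(w\cdot\alpha)\hat u(\alpha)^2=(1-\rho)\,\mathbb E\sum_jw_j(\partial_ju)^2\le\sigma^2.$$
This proves (4).

Now let $(u_n)$ represent $\iota_ev$. Then $\|S_\sigma v-v\|=\lim_{\mathcal U}\|S_\sigma u_n-u_n\|$. If every $u_n$ is in $\mathrm{Lip}_B$, then $v=\lim_{\sigma\to0}S_\sigma v$ is in $\mathrm{Lip}_B$. Conversely, if $v\in\mathrm{Lip}_B$, the distance from $u_n$ to $\mathrm{Lip}_B$ has $\mathcal U$-limit at most $3\sigma$ for every $\sigma$. We may then replace each $u_n$ by its nearest point in this closed convex set. □

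### B.2 Theorems

**Proof of Theorem 3.1.** (a) Pass to a subsequence along which $\mu_G(f_n)$ converges for all nonsingular rational $G$. For any free ultrafilter $\mathcal U$, Lemma B.3(d,e) provides a latent limit $W_{\mathcal U}$ with $\lim_{\mathcal U}\mu_G(f_n)=\mu_G(W_{\mathcal U})$ for all nonsingular $G$. By Lemma B.1, these statistics do not depend on $\mathcal U$. Hence the subsequence converges.

This argument also shows that convergence need only be checked at rational $G$. So a latent limit along $\mathcal U$ is also a limit along an ordinary subsequence.

(b) Take $d_n=n$. Lemma B.4 gives a frame $e$ indexed by the coordinates of $W$. Choose $\Delta_K$-valued representatives of $\iota_eW$, and round them by Lemma B.5 with a trivial first label. Lemma B.3(e) gives convergence to $W$ along $\mathcal U$, and hence along a subsequence.

(c) Graded projections preserve the covariances in Definition 2.4, so equivalent limits have the same statistics.

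Conversely, suppose that the statistics agree. Take frames $e,e'$ with $\iota_eW=\iota_{e'}W'$ from Lemma B.6. Their closed spans $E,E'$ are orthogonal sums of subspaces of the $\mathcal P_w$. The same is then true of $E\cap E'$ and $\overline{E+E'}$. Choose frames $e^-$ and $e^+$ that span these two spaces, respectively.

By Lemma B.3(c), the common element equals $\iota_{e^+}V$ for some $V$. Identify $\overline{E+E'}$ with the linear functions on the domain of $V$. Then $V$ is measurable with respect to the Gaussian variables in $E$, and also with respect to those in $E'$. Its $m$-th coefficient tensor in the ordinary, ungraded Hermite expansion therefore lies in
$$E^{\otimes m}\cap E'^{\otimes m}=(E\cap E')^{\otimes m}.$$
This identity holds because a tensor belongs to $E^{\otimes m}$ exactly when every contraction that leaves one index free belongs to $E$.

It follows that $V$ depends only on $E\cap E'$, so $\iota_eW=\iota_{e'}W'=\iota_{e^-}U$ for some $U$. Write $e^-=\pi e=\pi'e'$ with graded projections $\pi,\pi'$. Lemma B.3(c) and the injectivity of the isometries give $W=U\circ\pi$ and $W'=U\circ\pi'$. □

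**Proof of Theorem 3.2.** Form the ultraproducts for $(d_n)$ and $(d'_n)$. By Lemma B.3(d,e), the elements $\Pi f$ and $\Pi f'$ are represented by latent limits with the same statistics. By Theorem 3.1(c) and Lemma B.3(c), there are frames $e,e'$ with the same graded index set and a single latent limit $U$ such that
$$\Pi f=\iota_eU,\qquad\Pi f'=\iota_{e'}U.$$

Every extension of $e$ can be matched by an extension of $e'$ with the same degrees. If $\lim_{\mathcal U}d'_n=\infty$, this is Lemma B.4. Otherwise, by Lemma B.2, both frames are orthonormal systems of degree $1$ in spaces of the same finite dimension. We keep the names $e,e',U$ after extending.

(a) Extend the frames so that $\Pi(f,h)=\iota_eV$. Then $V$ is a latent limit with $\sum_lV_{il}=U_i$. Write $V_{il}=U_i\kappa_{il}$, where each $\kappa_i$ takes values in $\Delta_{K'}$. Choose $\Delta_{K'}$-valued representatives $\kappa'_{i,n}$ of $\iota_{e'}\kappa_i$, and put
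$$F'_{il,n}=f'_{i,n}\,\kappa'_{il,n}.$$
Extend $e'$ further so that $\Pi F'=\iota_{e'}V'$. For every bounded $\psi$,
$$\langle V'_{il},\psi\rangle=\langle F'_{il},\iota_{e'}\psi\rangle=\langle f'_i,\iota_{e'}(\kappa_{il}\psi)\rangle=\langle U_i,\kappa_{il}\psi\rangle=\langle V_{il},\psi\rangle.$$
Hence $V'=V$. Lemma B.5 gives labelings $h'_n$ with $\Pi(f',h')=\iota_{e'}V$. By Lemma B.3(e), both sequences of pairs converge to $V$ along $\mathcal U$, and hence along a common subsequence.

(b) Each coordinate of $u$ lies in $\mathcal H$. Indeed, the part of a $1$-Lipschitz function in chaoses of order at least $N$ has squared norm at most $1/N$. Extend the frames so that $u=\iota_ev$, and put $u'=\iota_{e'}v$. Two applications of Lemma B.7 give representatives $u'_n\in\mathrm{Lip}_B^m$.

For every bounded Lipschitz $\phi:\mathbb R^m\to\mathbb R$ and every label $i$,
$$\langle f_i,\phi(u)\rangle=\langle U_i,\phi(v)\rangle=\langle f'_i,\phi(u')\rangle.$$
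So the two joint laws have the same limit along $\mathcal U$, and hence along a subsequence.

(c) Define $v$ and $u'$ as in (b). An element of $\mathcal H$ lies in $\bigoplus_{w\le D}\mathcal H_w$ exactly when $\prod_{w=0}^D(T_{1/2}-2^{-w})$ annihilates it. By Lemma B.3(b), this condition passes from $u$ to $v$ to $u'$. Thus $u'$ has polynomial representatives of degree at most $D$. The laws are tight, and their limits agree as in (b). □

**Proof of Theorem 3.3.** We first find a frame indexed by $J$ that represents $\Pi f$ by $W$ itself. As in the previous proof, $\Pi f=\iota_{e^-}U$ and $W=U\circ\pi$ for some $e^-,U,\pi$. In each degree, complete the rows of $\pi$ to an orthonormal basis. This gives an orthogonal matrix $O$. By Lemma B.4, extend $e^-$ to a frame $e^+$ indexed by the rows of $O$. Then $e=O^Te^+$ satisfies $\pi e=e^-$, so $\Pi f=\iota_eW$.

Suppose that the laws of $(f_n,u_n)$ converge, after passing to a subsequence. By Lemmas B.3(d) and B.4, we can extend $e$ to a frame indexed by $J^+$ with $u=\iota_ev$. Lemma B.7 gives $v\in\mathrm{Lip}_B^m$.

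Conversely, given such a $v$, extend $e$ to $J^+$ by Lemma B.4. Lemma B.7 gives representatives $u_n\in\mathrm{Lip}_B^m$ of $\iota_ev$.

In both cases, the identity $\langle f_i,\phi(u)\rangle=\langle W_i,\phi(v)\rangle$ shows that the $\mathcal U$-limit of the laws of $(f_n,u_n)$ is the law of $(Y,v(x))$. □

**Proof of Theorem 3.4.** (a) Suppose that $\Lambda$ is estimable and that $f_n,f'_n$ have equivalent limits. The output laws of an $\varepsilon$-accurate test on $f_n$ and $f'_n$ have total variation distance tending to zero. Each puts mass at least $2/3$ within $\varepsilon$ of its own parameter value. Hence $|\Lambda(f_n)-\Lambda(f'_n)|\le2\varepsilon$ for large $n$.

For the converse, enumerate the nonsingular rational correlation matrices as $G_1,G_2,\dots$. Call two labelings *$N$-close* if they have the same dimension and
$$|\mu_{G_l}(f)-\mu_{G_l}(f')|_1\le1/N\qquad\text{for all }l\le N.$$
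For each $\varepsilon$ there is an $N$ such that $N$-close labelings satisfy $|\Lambda(f)-\Lambda(f')|\le\varepsilon$. Otherwise, Theorem 3.1(a) would give a sequence of counterexamples with a common limit.

Let $G$ be block diagonal with many copies of each of $G_1,\dots,G_N$. A number of copies depending only on $N$ and $K$ makes all the empirical laws accurate to within $1/(2N)$, with probability at least $0.9$. The test picks any labeling $f'$ of $\mathbb R^d$ that fits the empirical laws this well, and outputs $\Lambda(f')$. On the good event such an $f'$ exists, because $f$ is one, and it is $N$-close to $f$.

(b) Suppose that the criterion in (a) fails. After passing to a subsequence and possibly exchanging the two sequences, there are $\varepsilon>0$ and labelings $h_n$ with
$$\Lambda(f_n,h_n)>\sup_{h'}\Lambda(f'_n,h')+\varepsilon.$$
Transfer $h_n$ by Theorem 3.2(a). The resulting pairs contradict the criterion for $\Lambda$. □

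**Proof of Theorem 3.5.** *Step 1: parameters.* Let $A$ be a class of a labeling $h$, with probability $0<p\le1/2$. The $t$-neighborhood of $A\cap\{r_h>t\}$ lies in $A$. As in Fawzi et al. (2018), isoperimetry gives
$$\gamma(A\cap\{r_h>t\})\le\Phi(\Phi^{-1}(p)-t)\le p\,e^{-t|\Phi^{-1}(p)|-t^2/2}.\tag{5}$$

Put $\eta=\varepsilon/4$. Choose $B$ with $\int_B^\infty e^{-t^2/2}dt\le\eta$, and choose $\beta\in(0,1/2)$ with $|\Phi^{-1}(\beta)|\ge1/\eta$. Set
$$\tau=\beta\varepsilon/2,\qquad K=\lceil\tau^{-1}\log(10/\tau)\rceil.$$
Call $f:\mathbb R^d\to\mathbb N$ *admissible* if all its classes have probability at most $1/5$ and each label above $K$ has probability at most $\tau$. Write $\bar f=\min(f,K+1)$.

*Step 2: stability.* We claim that there is an $N$ with the following property. If $f,f'$ are admissible and $\bar f,\bar f'$ are $N$-close, then
$$R_\delta(f)\le R_{\delta+\varepsilon}(f')+\varepsilon\qquad\text{for all }\delta\in[0,1/4].\tag{6}$$

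Suppose not. Then there are sequences $f,f',h,\delta$, whose index $n$ we suppress, such that $\bar f,\bar f'$ have a common limit and
$$\gamma(h\ne f)\le\delta,\qquad R(h)>R_{\delta+\varepsilon}(f')+\varepsilon.$$
Every class of $h$ has probability less than $1/2$. Let $i_1,\dots,i_m$ be its labels of probability above $\beta$, so that $m\le1/\beta$. Along a subsequence, $m$ and each $\min(i_a,K+1)$ are constant.

Put $s_0=0$ and $s_a=\min(r_h,B)\mathbf 1\{h=i_a\}$ for $1\le a\le m$. By (5), truncating at $B$ and discarding the other classes each cost at most $\eta$. Hence
$$R(h)\le\mathbb E\sum_as_a+2\eta.$$

The functions $u_{ab}=s_a-s_b$ belong to $\mathrm{Lip}_B$. Indeed, $r_h$ is $1$-Lipschitz on each class. For $z,z'$ in different classes, the open balls of radii $r_h(z)$ and $r_h(z')$ about them are disjoint, so $r_h(z)+r_h(z')\le|z-z'|$. Moreover, $s_a=(\min_{b\ne a}u_{ab})_+$.

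Apply Theorem 3.2(b) to $\bar f,\bar f'$ and $(u_{ab})_{a<b}$. Put $u'_{ba}=-u'_{ab}$, and define
$$s'_a=\Big(\min_{b\ne a}u'_{ab}\Big)_+,\qquad1\le a\le m.$$
These functions are $1$-Lipschitz, and at most one is positive at any point. Define $h'=i_a$ on $\{s'_a>\eta\}$, and $h'=f'$ elsewhere. Then $r_{h'}\ge\sum_as'_a-\eta$, so
$$R(h')\ge R(h)-3\eta-o(1).$$

To bound the disagreement between $h'$ and $f'$, use the continuous function $\min(s/\eta,1)$. For $s\ge0$ it lies between $\mathbf 1\{s>\eta\}$ and $\mathbf 1\{s>0\}$. If $i_a\le K$, this gives
$$\gamma(s'_a>\eta,\ f'\ne i_a)\le\gamma(h=i_a,\ f\ne i_a)+o(1).$$
If $i_a>K$, it gives
$$\gamma(s'_a>\eta)\le\gamma(h=i_a)+o(1)\le\gamma(h=i_a,\ f\ne i_a)+\tau+o(1).$$
Summing over $a$, we obtain $\gamma(h'\ne f')\le\delta+\varepsilon/2+o(1)$. For large $n$, it follows that $R_{\delta+\varepsilon}(f')\ge R(h)-\varepsilon$. This contradiction proves (6).

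*Step 3: the test.* Make $K$ independent queries. They reveal every label of probability above $\tau$, except with probability at most $\tau^{-1}e^{-\tau K}\le0.1$. Rename the labels so that those seen lie in $[K]$. This does not change $R_\delta$, and on the good event it makes $f$ admissible.

With further independent blocks of queries, estimate the statistics of $\bar f$ as in Theorem 3.4(a). Choose an admissible $f'$ such that $\bar f'$ fits the estimates, and output $\widehat R_\delta=R_\delta(f')$. With probability at least $0.8$, inequality (6) applies in both directions and gives the stated bounds. The query matrix depends only on $\varepsilon$. □

**Proof of Theorem 3.6.** Estimating the distance to within $\varepsilon/3$ and comparing the result with $\varepsilon/2$ gives a tester. A testable property is certifiable by definition.

Suppose that $\mathcal Q$ is certifiable but its distance is not estimable. By Theorem 3.4(a), there are $\varepsilon>0$ and sequences $f_n,f'_n$ of equal dimensions, with a common limit, such that
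$$\operatorname{dist}(f'_n,\mathcal Q)>\operatorname{dist}(f_n,\mathcal Q)+3\varepsilon.$$
Choose $\tilde f_n\in\mathcal Q$ with $\gamma(f_n\ne\tilde f_n)\le\operatorname{dist}(f_n,\mathcal Q)+\varepsilon$. Let $h_n$ be a certificate for $\tilde f_n$ in the test with parameter $\varepsilon$.

Apply Theorem 3.2(a) to the auxiliary labelings $(\tilde f_n,h_n)$, and call the transferred labelings $(\tilde f'_n,h'_n)$. For large $n$ in the resulting subsequence, the test accepts $(\tilde f'_n,h'_n)$ with probability above $1/3$. Hence $\operatorname{dist}(\tilde f'_n,\mathcal Q)\le\varepsilon$. The one-query statistics also give $\gamma(f'_n\ne\tilde f'_n)\le\operatorname{dist}(f_n,\mathcal Q)+2\varepsilon$. The triangle inequality yields a contradiction. □

**Proof of Corollary 3.7.** Let $f_n,f'_n$ have equal dimensions and a common limit. Choose polynomials $u_n$ of degree at most $D$ and norm $1$ whose signs are within $1/n$ of optimal for $f_n$. Transfer them by Theorem 3.2(c).

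The inequality of Carbery and Wright (2001) states that $\gamma(|u_n|\le t)\le CDt^{1/D}$. Thus the common limit law gives no mass to $\{u=0\}$, and the two error probabilities have the same limit. This argument applies to every subsequence and with the two sequences exchanged. The criterion of Theorem 3.4(a) therefore holds. □

### B.3 Proof of a Prior Result

**Proof of Lemma B.2.** Every matrix $A$ satisfies
$$\|A\|_{op}^2\le\|A^TA\|_{HS}\le\|A\|_{op}\|A\|_{HS}.$$
By Fact A.1, $(I_w(a_n))$ is therefore primitive exactly when $\lim_{\mathcal U}\|A_{n,r}\|_{op}=0$ for all $1\le r<w$. In bounded dimension this forces the element to vanish when $w\ge2$. Every element of $\mathcal H_1$ is primitive. This proves the last assertion of the lemma.

Since $a_n$ is symmetric, $\|A_{n,r}\|_{op}$ is the maximum of $\langle a_n,b\odot c\rangle$ over symmetric unit tensors $b,c$ of orders $r$ and $w-r$. Let $\mathcal D_w$ be the closed span of the elements $(I_w(b_n\odot c_n))$, where $b_n,c_n$ are bounded sequences of symmetric tensors of positive orders. Then $\mathcal P_w$ is the orthogonal complement of $\mathcal D_w$ in $\mathcal H_w$. In particular, it is a closed subspace.

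Let $\mathcal R_w$ be the closed span of the monomials in the basis elements whose total degree is at most $w$. Here an element of $\mathcal P_r$ counts as degree $r$. Hypercontractivity makes multiplication continuous in bounded degree, so $\mathcal R_r\mathcal R_s\subseteq\mathcal R_{r+s}$.

We prove $\mathcal H_w\subseteq\mathcal R_w$ by induction, starting from the constants. Each generator of $\mathcal D_w$ is a product of elements of $\mathcal H_r$ and $\mathcal H_{w-r}$, minus terms in lower chaoses. The induction hypothesis gives $\mathcal D_w\subseteq\mathcal R_w$. Since $\mathcal P_w\subseteq\mathcal R_w$ and $\mathcal H_w=\mathcal P_w\oplus\mathcal D_w$, the proof is complete. □
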